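# Online Classification against a Moving Hyperplane: The Optimal Price of Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Orabona and Crammer bound the mistakes of online classifiers built from time-varying potentials in terms of the hinge loss of one fixed hyperplane. We extend their bound to hyperplanes that move. Suppose the comparators lie in $\mathbb R^d$ and have norm at most $B\ge1$, path length $P$ and total hinge loss $L$. For a fixed potential, our algorithm makes $L+O(C+\sqrt{LC})$ mistakes, where
$$C=d\ln(1+B^2/d)+P\min\{B,\sqrt d\}.$$
A similar bound holds for time-varying potentials. The best earlier coefficient of $P$ that we know is of order $\min\{B,d\ln(2B)\}$. The algorithm needs no knowledge of $B$, $P$ or $L$, and it has a randomized polynomial-time implementation for the standard potentials. In the Euclidean case we prove a lower bound that matches it up to an absolute constant, for all $d\ge3$, $B$ and $P$.

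## 1 Introduction

Orabona and Crammer [18] analyze online classification through a sequence of strongly convex potentials. Their main mistake bound, Corollary 2, covers the $p$-norm algorithm [8], the second order Perceptron [3], AROW and their own NAROW; see also [19]. With instances of norm at most one, it gives $L+B^2+B\sqrt L$ mistakes against a fixed hyperplane of norm $B$ and hinge loss $L$. NAROW was designed to recover after a misleading stretch of data, but its guarantee says nothing about a target that changes.

For a changing target, the key quantity is the *price of drift*: the coefficient of the path length $P$ in the mistake bound. Three approaches are known to us.

- First order tracking methods replace $B^2$ by a term of order $B^2+BP$ [10, 11, 13, 21]. Their price is $B$, the inverse of the margin.
- Cutting-plane learners make $O(d\ln(2B))$ mistakes on separable data [16]. One can split the sequence into at most $2P+1$ almost stationary pieces and restart the learner whenever it exceeds its budget. The price is $d\ln(2B)$.
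- Curved losses admit dynamic regret of order $T^{1/3}P^{2/3}$. For the logistic loss the factor in front is $\tilde O(d)$ [22], which gives the price $\tilde O(d^{3/2})$. For exp-concave losses, Li et al. [14] obtain the factor $d^{1/3}$. This corresponds to the same power of $d$ as ours, but it is multiplied by curvature and gradient parameters that grow with $B$ for the usual classification losses.

We show that the optimal price is $\Theta(\min\{B,\sqrt d\})$. Once the margin is below $1/\sqrt d$, shrinking it further does not make drift more expensive. The upper bound holds for time-varying potentials of the kind used in [18], and it keeps the coefficient 1 on $L$. We also give a dimension-free version, a per-feature version, and a version in which long jumps have logarithmic cost.

The new part is the dependence on $P$. Static terms such as $d\ln B$ and log-determinants are familiar from cutting planes and Bayesian mixtures [12, 16].

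Several ingredients are borrowed. Work functions come from competitive analysis [1], and averages derived from them are used to chase convex bodies [20]. Our integral is a relative of the Wills functional, which appears in sequential prediction in [17]. Comparing the potentials of the two possible labels follows [4], and mixing over learning rates follows [21]. What we add is a regularizer whose slope is capped at order $\sqrt d$, with a proof that the cap costs only a constant factor on average.

## 2 Online Classification with a Moving Comparator

In each round the learner sees $x_t\in\mathbb R^d$, guesses a label, and is told $y_t\in\{-1,+1\}$. The hinge loss is $\ell_t(u)=\max\{0,1-y_t\langle u,x_t\rangle\}$.

Our algorithms are conservative, so a round without a mistake leaves their state unchanged. We delete such rounds and number the others $t=1,\dots,M$. Deleting rounds cannot increase the comparators' loss or, in a fixed norm, their path length.

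**Assumption 1.** The potentials satisfy $f_0\le f_1\le\cdots$ and have the form $f_t(u)=\frac12|u|_t^2$ for norms $|\cdot|_t$. Each $f_t$ is 1-strongly convex with respect to a norm $\|\cdot\|_t$, and $\|x_t\|_{t,*}\le1$ in the dual of that norm. The potential $f_t$ may depend on the past and on $x_t$, but not on $y_t$.

For bounded instances, all the potentials used in [18] satisfy this after multiplication by a constant. For conservative updates, Corollary 2 of [18] gives
$$M\le\sum_{t}\ell_t(u)+|u|_M\sqrt{\sum_t\|x_t\|_{t,*}^2}\qquad\text{for every fixed }u.\tag{1}$$

For an arbitrary sequence of comparators $u_1,\dots,u_M$, put
$$L=\sum_{t}\ell_t(u_t),\qquad B=\max_t|u_t|_t,\qquad P=\sum_{t\ge2}|u_t-u_{t-1}|_{t-1}.$$
Let $\nu$ be the logarithm of the ratio between the volumes of the unit balls of $|\cdot|_0$ and $|\cdot|_M$. It is zero for a fixed potential. For quadratic potentials with matrices $A_t$, it equals $\frac12\ln(\det A_M/\det A_0)$.

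We say that an algorithm *has complexity $C$* if, for an absolute constant $c$,
$$M\le L+c\sqrt{MC},\qquad\text{and therefore}\qquad M\le L+c^2C+c\sqrt{LC}.\tag{2}$$
Thus (1) gives complexity $B^2$ when $P=0$.

## 3 General Algorithm and Analysis

All proofs are in the Appendix. Fix $\eta_0=2^{-8}$ and $a=2^{15}$; we have not optimized constants.

A *score* assigns to each rate $\eta\in(0,\eta_0]$ a positive sequence $Z_0=1,Z_1,Z_2,\dots$, where $Z_t$ depends on the first $t$ examples. Writing $Z_t^\pm$ for its values when $y_t=\pm1$, we require
$$\tfrac12(Z_t^++Z_t^-)\le Z_{t-1}.\tag{3}$$
The score has *cost* $K\ge0$ on a comparator sequence if, for all $\eta$ and $n$,
$$\ln Z_n\ge\eta\sum_{t=1}^n\bigl(1-\ell_t(u_t)\bigr)-a\eta^2n-K,\tag{4}$$
and the same holds when the score is started afresh after any mistake.

Our main score has three parameters: a subspace $E$ of dimension $k$, a number $\Lambda\ge\max\{1,\sqrt k\}$, and a radius $R$. Let $\mathrm{hub}(r;s)$ be $r^2/2$ for $r\le s$ and $sr-s^2/2$ for $r>s$. Define
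$$H(r)=\sum_{i\ge0}4^{-i}\,\mathrm{hub}(r;2^i\Lambda),\qquad h_t(z)=H(|z|_t),$$
$$S_t=\Bigl\{u:\ |u|_t\le R,\ \min_{w\in E}|u-w|_t\le\Lambda\Bigr\}.$$
The sets $S_t$ are compact, convex and nonincreasing in $t$. Start from $W_0=0$ on $S_0$, and for $u\in S_t$ let
$$\widetilde W_t(u)=\min_{v\in S_{t-1}}\bigl[W_{t-1}(v)+2\Lambda|u-v|_{t-1}\bigr],\qquad W_t(u)=\widetilde W_t(u)+\eta\bigl(\ell_t(u)-1\bigr).$$
This is the work function: the least total of loss and movement among paths that end at $u$. Finally, put
$$V_t(w)=\min_{u\in S_t}\bigl[W_t(u)+h_t(w-u)\bigr],\qquad I_t=\int_Ee^{-V_t(w)}\,dw,\qquad Z_t=e^{-a\eta^2t}\,\frac{I_t}{I_0}.\tag{5}$$
Let $\omega_t$ be the $k$-dimensional volume of $\{w\in E:|w|_t\le1\}$. When $k=0$, the integral means evaluation at $0$ and $\omega_t=1$.

**Lemma 1.** *Under Assumption 1, (5) is a score. On any comparators with $u_t\in S_t$ for all $t$, it has cost*
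$$K=k\ln(1+R/\Lambda)+\ln(\omega_0/\omega_M)+5\Lambda^2+2\Lambda P.$$

One can think of each $w\in E$ as a regularized learner centered at $w$. The slope of its regularizer is at most $2\Lambda$, so movement charged at this rate never increases the integral. In exchange, the regularizer loses curvature at distances much larger than $\Lambda$. Log-concavity shows that a typical learner stays within distance $O(\Lambda)$ of its center, however large $R$ is.

### 3.1 Automatic tuning

The algorithm in Figure 1 turns scores into predictions and removes their parameters.

> **Input:** scores $Z^{(i,\eta)}$ with weights $p_i>0$, where $\sum_ip_i\le1$.
>
> **For** epochs $e=0,1,2,\dots$
> 1. Restart all scores, and let $Z=\sum_i\sum_{j=0}^e p_i\,2^{-j-1}Z^{(i,\,\eta_02^{j-e})}$.
> 2. On each instance, compute $Z^+$ and $Z^-$, and predict a label with the larger value.
> 3. After a mistake, update the scores. Otherwise discard the round.
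> 4. End the epoch after $4^e$ mistakes.

*Figure 1: Prediction from scores.*

**Lemma 2.** *If score $i$ has cost $K_i$ on a comparator sequence, the algorithm in Figure 1 has complexity $1+K_i+\ln(1/p_i)$ against that sequence.*

Using Lemma 1 with $E=\{0\}$ and with $E=\mathbb R^d$ gives the main result.

**Theorem 1.** *Under Assumption 1, there is a deterministic algorithm, given only the potentials, that satisfies (2) for all comparator sequences simultaneously, with*
$$C=\min\Bigl\{(1+B)(1+B+P),\ \ d\ln\bigl(2+B/\sqrt d\bigr)+\nu+\sqrt d\,P\Bigr\}.$$

The constants and the data-dependent sum in (1) can also be kept. For this we add the two algorithms' potentials, in the spirit of [6].

**Proposition 1.** *A variant of the algorithm has complexity $C+\ln(2+M)$, with $C$ as in Theorem 1. It also satisfies (1), with $2$ added under the square root.*

**Running time.** In an epoch of length $n$, scores with $p_i<e^{-n}$ may be dropped, because their guarantee for that epoch is trivial. In Theorem 1 this leaves $O(n\ln(2n))$ integrals, with radii $R\le\sqrt d\,e^{O(n)}$.

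For Euclidean and $p$-norm potentials, $V_t(w)$ is the value of a convex program in $O(nd)$ variables, and $e^{-V_t}$ is log-concave. Such a function can be integrated to relative error $\varepsilon$, with probability $1-\delta$, using polynomially many evaluations [15]. The polynomial is in the dimension, $1/\varepsilon$, $\ln(1/\delta)$ and the logarithm of the ratio between the outer and inner radii of its level sets. That logarithm is $O(n+\ln d)$ here, since $V_t$ is $2\Lambda$-Lipschitz and grows linearly away from $S_t$.

With $\varepsilon=1/(2n)$, estimation errors raise $Z$ by a factor of at most $3$ per epoch, which adds a constant to $C$. So over $T$ rounds the bound holds with probability $1-\delta$, using time polynomial in $d$, $M$ and $\ln(T/\delta)$ per round.

## 4 New Bounds for Standard Potentials

### 4.1 The Perceptron and $p$-norm potentials

For a fixed potential, use the first term of Theorem 1 when $B\le\sqrt d$ and the second otherwise.

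**Corollary 1.** *For a fixed potential and comparators of norm at most $B$, where $B\ge1$, the algorithm has complexity*
$$C^*=d\ln(1+B^2/d)+P\min\{B,\sqrt d\}.$$

Suppose $\|x_t\|_p\le1$, with $2\le p<\infty$ and $1/p+1/q=1$. The $p$-norm potential corresponds to $|u|=\sqrt{p-1}\,\|u\|_q$, and $p=2$ is the Perceptron setting.

For example, take separable Euclidean data with $B=d$. Previous bounds charge order $d$ mistakes per unit of drift, and Corollary 1 charges order $\sqrt d$.

### 4.2 Second order bounds

The second order bounds of [18] use a log-determinant in place of the dimension. The same substitution is possible in the price of drift. We apply Lemma 1 on a subspace selected online by the approximate linear dependence test of [7].

**Corollary 2.** *Let $\|x_t\|_2\le1$, and measure $B$ and $P$ in the Euclidean norm. One deterministic algorithm has, for all $r\in(0,1]$ simultaneously, complexity*
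$$\Delta\ln(2+B)+P\sqrt\Delta,\qquad\text{where}\quad\Delta=1+rB^2+\ln\det\Bigl(I+\frac1r\sum_{t=1}^Mx_tx_t^\top\Bigr).$$

Here $B^2$ appears only with the factor $r$. In the NAROW bound it multiplies the log-determinant.

### 4.3 Per-feature bounds

The construction can also be applied to each coordinate separately.

**Corollary 3.** *If $\|x_t\|_2\le1$, there is a deterministic algorithm with complexity*
$$d\ln\Bigl(2+\max_t\|u_t\|_\infty\Bigr)+\sum_{t\ge2}\|u_t-u_{t-1}\|_1.$$

If each move changes only $s$ weights, as when a few words change their meaning, the price per unit of Euclidean drift is $O(\sqrt s)$.

If instead $\|x_t\|_p\le1$, divide the instances by $d^{1/2-1/p}$ and multiply the comparators by the same number. Since $\|v\|_1\le d^{1/p}\|v\|_q$, the price per unit of $\ell_q$ drift is $O(\sqrt d)$, uniformly over $2\le p\le\infty$.

## 5 A New Algorithm for Abrupt Changes

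Theorem 1 charges a jump in proportion to its length, although relearning the target costs only a logarithm. A second score handles small and large moves with one formula.

It maintains a density over hyperplanes. After each update, it projects this density onto a convex set of slowly varying densities. Tracking by projection is due to Herbster and Warmuth [10]. Our constraint resembles the one met by the $K$-norm mechanism of differential privacy [9].

**Theorem 2.** *For a fixed potential satisfying Assumption 1, there is a deterministic algorithm with complexity*
$$1+d\sum_{t=1}^M\ln\Bigl(1+\frac{|u_t-u_{t-1}|}{\sqrt d}\Bigr),\qquad\text{where }u_0=0.$$

No logarithm of the horizon is paid for locating the jumps. We do not know how to compute this projection in polynomial time.

## 6 Lower Bounds

**Theorem 3.** *Let $d\ge3$, $B\ge1$ and $P\ge0$, and use Euclidean norms. Call a sequence admissible if its instances have norm at most $1$ and its comparators have norm at most $B$ and path length at most $P$. There is an integer $N=\Omega(C^*)$ with the following properties.*

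1. *Every randomized algorithm makes at least $N/2$ mistakes in expectation on some admissible sequence with $L=0$.*
2. *For every deterministic algorithm and every integer $n\ge1$, some admissible sequence has $M=nN$ and*
$$M-L\ge\tfrac13\sqrt{MN}\ge\tfrac16\bigl(N+\sqrt{LN}\bigr).$$

So in the Euclidean case both additive terms of (2), with $C=C^*$, are optimal for deterministic algorithms. The first is also optimal for randomized ones.

Repeating the construction for $P=0$ over $m$ segments gives $N=\Omega(md\ln(1+B^2/d))$, with jumps of length at most $2B$. This matches Theorem 2 when $B\ge\sqrt d$.

## 7 Conclusion

The mistake bound of [18] extends to moving comparators. The price of drift is at most of order $\min\{B,\sqrt d\}$, and this is optimal in Euclidean space.

Our predictors are not linear, the constants are large, and the running time is far above that of NAROW. It remains open to reach the optimal price with $O(d^2)$ work per mistake, and to obtain Theorem 2 in polynomial time.

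## A Appendix

*Proof of Lemma 1.* The definition of $H$ gives three facts.

- $H$ is convex, nondecreasing and $2\Lambda$-Lipschitz.
- $H(\Lambda)=2\Lambda^2/3$ and $\Lambda r-\Lambda^2/2\le H(r)\le2\Lambda r$.
- $h_t-4^{-i}f_t$ is convex on the ball $\{|z|_t\le2^i\Lambda\}$.

In particular, $h_t$ is strictly convex. The functions $W_t$, $\widetilde W_t$ and $V_t$ are convex and continuous, and $V_t$ grows linearly at infinity. The minimizer in (5) is unique, and hence continuous in $w$.

**Step 1: movement does not increase the integral.** Define $\widetilde V_t$ like $V_t$, with $\widetilde W_t$ in place of $W_t$. It does not depend on $y_t$. Since $h_t\ge h_{t-1}$ and $H$ is $2\Lambda$-Lipschitz,
$$h_t(w-u)+2\Lambda|u-v|_{t-1}\ge h_{t-1}(w-v).$$
Therefore $\widetilde V_t\ge V_{t-1}$.

**Step 2: the minimizer is usually close to the center.** Fix $t$ and a value of $y_t$. On $E$, let
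$$Y=V_t-\min_EV_t,\qquad\rho=2+Y/\Lambda^2.$$
Let $u(w)$ attain the minimum defining $V_t(w)$, and put $z=w-u(w)$.

We have $V_t(w)\ge\min W_t+\Lambda|z|_t-\Lambda^2/2$. A minimizer of $W_t$ lies within distance $\Lambda$ of $E$, so $\min_EV_t\le\min W_t+2\Lambda^2/3$. Together these give
$$|z|_t\le\rho(w)\Lambda.\tag{6}$$

Let $w_0$ minimize $V_t$ on $E$. By convexity, $Y((w+w_0)/2)\le Y(w)/2$. A change of variables then gives $\int_Ee^{-Y/2}\le2^k\int_Ee^{-Y}$.

Under the density $e^{-V_t}/I_t$, this says $\mathbb Ee^{Y/2}\le2^k$. As $\Lambda^2\ge\max\{1,k\}$, Jensen's inequality yields $\mathbb Ee^{Y/(2\Lambda^2)}\le2$. Using $(1+s)^2\le2e^s$ for $s\ge0$, we obtain
$$\mathbb E\rho^2\le16.\tag{7}$$

**Step 3: stability.** Fix $w\in E$ with $32\eta\rho<1$, where $\rho=\rho(w)$. On $w-S_t$ consider
$$F(\zeta)=W_t(w-\zeta)+h_t(\zeta),\qquad\widetilde F(\zeta)=\widetilde W_t(w-\zeta)+h_t(\zeta).$$
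The point $z$ minimizes $F$. The difference $F-\widetilde F$ is $\eta$-Lipschitz for $\|\cdot\|_t$.

Choose $i$ with $2\rho\le2^i<4\rho$, and let $\zeta$ minimize $\widetilde F$ subject to $|\zeta|_t\le2^i\Lambda$. By (6), $z$ satisfies this constraint. On the constrained set, $F-4^{-i}f_t$ is convex. The optimality of $z$ therefore provides $g\in\partial f_t(z)$ such that
$$F(\zeta)\ge F(z)+4^{-i}D,\qquad D=f_t(\zeta)-f_t(z)-\langle g,\zeta-z\rangle.$$

Strong convexity gives $\|\zeta-z\|_t\le\sqrt{2D}$. Also $\langle g,z\rangle=|z|_t^2$ and $\langle g,\zeta\rangle\le|z|_t|\zeta|_t$, so $|\zeta|_t-|z|_t\le\sqrt{2D}$.

Since $\widetilde F(\zeta)\le\widetilde F(z)$, we get $4^{-i}D\le\eta\|\zeta-z\|_t\le\eta\sqrt{2D}$. Hence
$$\sqrt{2D}\le32\eta\rho^2<\rho\le\rho\Lambda.$$
It follows that $|\zeta|_t<2\rho\Lambda\le2^i\Lambda$. The added constraint is inactive, so $\zeta$ minimizes $\widetilde F$ on all of $w-S_t$.

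Let $\tilde u(w)$ be the minimizer defining $\widetilde V_t(w)$. It does not depend on $y_t$, and we have shown $\tilde u=w-\zeta$. Consequently
$$V_t(w)=\widetilde F(z)+(F-\widetilde F)(z)\ge\widetilde V_t(w)+\eta\bigl(\ell_t(\tilde u)-1\bigr)-32\eta^2\rho^2.$$
This implies
$$\bigl(1-(32\eta\rho)^2\bigr)e^{-V_t(w)}\le e^{-\widetilde V_t(w)}\,e^{\eta\min\{1,\,y_t\langle\tilde u,x_t\rangle\}}.\tag{8}$$
Inequality (8) also holds when $32\eta\rho\ge1$, since its left side is then nonpositive.

For every real $s$,
$$\tfrac12\bigl(e^{\eta\min\{1,s\}}+e^{\eta\min\{1,-s\}}\bigr)\le\cosh\eta\le e^{\eta^2/2}.$$
Integrate (8), apply (7), average over the two labels, and use Step 1. The result is
$$(1-2^{14}\eta^2)\,\tfrac12(I_t^++I_t^-)\le e^{\eta^2/2}I_{t-1}.$$
Now $2^{14}\eta^2\le1/4$, and $(1-s)^{-1}\le e^{4s/3}$ on $[0,1/4]$. This proves (3).

**Step 4: the cost.** The path $u_0=u_1,u_2,\dots,u_n$ shows that
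$$W_n(u_n)\le\eta\sum_{t\le n}\bigl(\ell_t(u_t)-1\bigr)+2\Lambda P.$$
There is a ball in $E$ of $|\cdot|_n$-radius $\Lambda$ whose points all lie within $2\Lambda$ of $u_n$. On it $V_n\le W_n(u_n)+4\Lambda^2$, so
$$I_n\ge\Lambda^k\omega_n\,e^{-W_n(u_n)-4\Lambda^2}.$$

Put $R'=R+\Lambda$. Then $V_0(w)\ge\Lambda(|w|_0-R')_+\ge\Lambda^2|w|_0/R'-\Lambda^2$. Since $k!\le\Lambda^{2k}$,
$$I_0\le e^{\Lambda^2}\omega_0\,k!\,(R'/\Lambda^2)^k\le e^{\Lambda^2}\omega_0R'^k.$$
These three bounds give (4). After a restart the same argument applies, with a path length and a volume ratio that are no larger. ∎

*Proof of Lemma 2.* A mistake moves $Z$ to the smaller of $Z^+$ and $Z^-$. By (3), $Z\le1$ throughout each epoch.

Put $K'=K_i+\ln(1/p_i)$ and $n=4^e$. For $0\le j\le e$, apply (4) with $\eta=\eta_02^j/\sqrt n$. This gives
$$\sum_{t\text{ in epoch }e}\bigl(1-\ell_t(u_t)\bigr)\le\sqrt n\,\bigl(2^{7+j}+2^{8-j}(K'+j+1)\bigr).$$

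If $1+K'<n$, choose $j$ with $4^j\le1+K'<4^{j+1}$. Then $j\le e$ and $j\le K'$, so the right side is at most $1152\sqrt{n(1+K')}$. If $1+K'\ge n$, the same bound holds because the left side is at most $n$.

The last epoch that contains a mistake has $n\le4M$. So the values $\sqrt n$ sum to at most $4\sqrt M$, and (2) follows. ∎

*Proof of Theorem 1.* For each $i\ge0$, use two scores from Lemma 1, each with weight $2^{-i-2}$:
$$(E,\Lambda,R)=(\{0\},2^i,2^i)\qquad\text{and}\qquad(E,\Lambda,R)=(\mathbb R^d,\sqrt d,2^i\sqrt d).$$
In each family take the smallest $i$ with $R\ge B$.

In the first family, $\Lambda\le\max\{1,2B\}$ and the cost is $5\Lambda^2+2\Lambda P$. In the second, the cost is at most $d\ln(2+2B/\sqrt d)+\nu+5d+2\sqrt dP$. In both cases $\ln(1/p_i)$ is at most a constant times the stated bound. Apply Lemma 2. ∎

*Proof of Proposition 1.* Define
$$\theta_t=\sum_{s<t}y_sx_s,\qquad G_t=\sum_{s\le t}y_s\langle\nabla f_s^*(\theta_s),x_s\rangle,\qquad X_t=\sum_{s\le t}\|x_s\|_{s,*}^2.$$
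For nondecreasing potentials, Lemma 1 of [19] states that, on every sequence and for every $u$,
$$\langle u,\theta_{t+1}\rangle\le f_t(u)+G_t+X_t/2.\tag{9}$$
Taking $u=0$ gives $G_t\ge-t/2$.

In epoch $e$, predict by comparing the two values of $G_t+2^{-e-1}Z_t$. The average of $G_t$ over the labels is $G_{t-1}$, so a mistake does not increase this quantity. By induction over epochs, it stays at most $1-2^{-e-1}$.

Thus $G_M\le1$. Apply (9) to $\lambda u$ and optimize $\lambda>0$, as in [18]:
$$M-\sum_t\ell_t(u)\le\langle u,\theta_{M+1}\rangle\le|u|_M\sqrt{2+X_M}.$$
Also $Z_t\le2^{e+1}(1+M/2)$ and $2^e\le2\sqrt M$. In the proof of Lemma 2, this adds $O(\ln(2+M))$ to $K'$. ∎

*Proof of Corollary 2.* For integers $i,j,l\ge0$, set $\varepsilon=2^{-i}$, $k=2^j$ and $R=2^l$. We define a score with weight $2^{-i-j-l-3}$.

Maintain an orthonormal list of at most $k$ vectors. If $x_t$ is farther than $\varepsilon$ from its span and the list is not full, append the normalized residual. Let $\alpha_t\in\mathbb R^k$ be the coordinates of $x_t$ in the updated list, and let $\beta_t$ be the remaining residual.

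Put $x_t'=(\alpha_t,\beta_t/\varepsilon)/\sqrt2$ if $\|\beta_t\|_2\le\varepsilon$, and $x_t'=0$ otherwise. Then $\|x_t'\|_2\le1$. Apply Lemma 1 to these instances, with the Euclidean potential, $E=\mathbb R^k\times\{0\}$ and $\Lambda=\sqrt k$.

We may assume $r\ge(1+B)^{-2}$, since raising $r$ to this value adds at most $1$ to $\Delta$. Choose indices with
$$\sqrt r\le\varepsilon<2\sqrt r,\qquad8\Delta\le k<16\Delta,\qquad2B\le R\le\max\{1,4B\}.$$
Consider $\det(I+\varepsilon^{-2}\sum x_tx_t^\top)$, with the sum restricted to instances that extend the list. Each such instance at least doubles this determinant. There are therefore at most $\Delta/\ln2<k$ of them, and the list never fills.

Let $\Pi u\in\mathbb R^k$ be the coordinates of $u$ in the final list, and set $u_t'=\sqrt2(\Pi u_t,\varepsilon u_t)$. Then $\langle u_t',x_t'\rangle=\langle u_t,x_t\rangle$. The $u_t'$ have norm at most $2B$ and path length at most $2P$. Their distance from $E$ is at most $\sqrt{8r}B\le\Lambda$.

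The cost is thus $O(\Delta\ln(2+B)+P\sqrt\Delta)$. This also bounds $i+j+l$, and Lemma 2 completes the proof. ∎

*Proof of Corollary 3.* Take $H$ with $\Lambda=1$. In (5), use $h(z)=\sum_iH(|z_i|)$, $S_t=[-R,R]^d$, $E=\mathbb R^d$ and movement cost $2\|\cdot\|_1$. We go through the four steps of the proof of Lemma 1.

Step 1 holds because $h$ is 2-Lipschitz for $\|\cdot\|_1$.

For Step 2, fix all coordinates of $w$ except $w_i$, and minimize over all coordinates of $u$ except $u_i$. This leaves the one-dimensional case of that step. It gives functions $\rho_i\ge2$ with $|z_i|\le\rho_i$ and $\mathbb E\rho_i^2\le16$. Put $\rho^2=\sum_ix_{t,i}^2\rho_i^2$, so that (7) holds.

In Step 3, minimize $\widetilde F$ over the box $|\zeta_i|\le2^{j_i}$, where $2\rho_i\le2^{j_i}<4\rho_i$. On this box, $h(\zeta)-\sum_i\zeta_i^2/(32\rho_i^2)$ is convex. With $\delta^2=\sum_i(\zeta_i-z_i)^2/\rho_i^2$, the comparison of minimizers gives
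$$\delta^2/32\le\eta\,|\langle x_t,\zeta-z\rangle|\le\eta\rho\delta.$$
If $32\eta\rho<1$, then $\delta<1$ and $|\zeta_i|<2\rho_i$, so the box constraint is inactive. Moreover $\eta|\langle x_t,\zeta-z\rangle|\le32\eta^2\rho^2$. So (8) and (3) follow as before.

In Step 4, integrating over $u_n+[-1,1]^d$ gives $I_n\ge2^de^{-W_n(u_n)-2d}$. The integral $I_0$ factorizes and is at most $(2e(1+R))^d$. The cost is therefore
$$d\ln(1+R)+3d+2\sum_{t\ge2}\|u_t-u_{t-1}\|_1.$$
Mix over $R=2^i$ with weights $2^{-i-1}$ and apply Lemma 2. ∎

*Proof of Theorem 2.* The function $\varphi(z)=(2d+2)\ln(1+|z|/\sqrt d)$ is even and subadditive. Let $q$ be the density proportional to $e^{-\varphi}$. Let $\mathcal P$ be the set of probability densities with
$$p(w)\le e^{\varphi(w-w')}p(w')\qquad\text{for all }w,w'.$$
This set is convex and contains every translate of $q$. It is also closed in $L^1$. Indeed, a limit satisfies the inequality on a set of full measure, and its logarithm extends from that set by uniform continuity.

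We first show that $\xi\sim q$ satisfies $\mathbb E\langle\xi,x_t\rangle^2\le1$. Under any density that depends only on $|\xi|$, the direction $\xi/|\xi|$ has the same law and is independent of $|\xi|$.

Under $q$, the variable $|\xi|/\sqrt d$ has density proportional to $s^{d-1}(1+s)^{-2d-2}$, whose second moment is $1$. Under the density proportional to $e^{-f}$, we also have $\mathbb E|\xi|^2=d$. So these two symmetric laws have the same covariance.

For the second law, the Brascamp–Lieb inequality [2] and strong convexity give
$$\mathrm{Var}\langle\xi,x_t\rangle\le\mathbb E\,x_t^\top(\nabla^2f)^{-1}x_t\le1.$$
If $f$ is not smooth, apply this to its mollifications, which are still strongly convex, and pass to the limit.

Let $\psi(s)=e^s$ for $s\le0$ and $\psi(s)=2-e^{-s}$ for $s>0$. Then $\psi$ is increasing and $\psi(s)+\psi(-s)=2$. Also $\ln\psi(s)\ge s-s_+^2$, because $(\ln\psi)''\ge-2$ on $s>0$.

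Starting from $p_0=q$, define
$$m_t=\int\psi(\eta y_t\langle w,x_t\rangle)\,p_{t-1}(w)\,dw,\qquad p_t'(w)=\frac{\psi(\eta y_t\langle w,x_t\rangle)\,p_{t-1}(w)}{m_t},\qquad Z_t=m_tZ_{t-1}.$$
Then (3) holds with equality. Let $p_t$ minimize $\mathrm{KL}(p\|p_t')$ over $p\in\mathcal P$.

Csiszár [5, Theorems 2.1 and 2.2] shows that this minimizer exists for any convex $L^1$-closed set containing a density of finite divergence. He also shows that $\mathrm{KL}(p\|p_t)\le\mathrm{KL}(p\|p_t')$ for every $p$ in the set. Translates of $q$ have finite divergence, since $|\ln p_t'|$ grows at most linearly and $q$ has a second moment.

Put $q_t=q(\cdot-u_t)$. Since $p_{t-1}\in\mathcal P$, replacing $q_{t-1}$ by $q_t$ raises the divergence from $p_{t-1}$ by at most $\varphi(u_t-u_{t-1})$. Hence
$$\mathrm{KL}(q_t\|p_t)\le\mathrm{KL}(q_{t-1}\|p_{t-1})+\varphi(u_t-u_{t-1})+\ln m_t-\mathbb E\ln\psi\bigl(\eta y_t\langle u_t+\xi,x_t\rangle\bigr).$$

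Let $b=1-\ell_t(u_t)=\min\{1,y_t\langle u_t,x_t\rangle\}$ and $\tau=y_t\langle\xi,x_t\rangle$. The last expectation is at least
$$\mathbb E\ln\psi(\eta(b+\tau))\ge\eta b-\eta^2\,\mathbb E(1+\tau)^2\ge\eta b-2\eta^2.$$
Summing over $t$ gives (4) with $K=\sum_t\varphi(u_t-u_{t-1})$. By subadditivity, the same $K$ is valid after a restart. Apply Lemma 2. ∎

*Proof of Theorem 3.* We use a *game* of $n$ rounds, specified by a linear map $x(\cdot)$ from $\mathbb R^2$ to instances. Start with $\theta=0\in\mathbb R^2$. In each round, choose a unit vector $e\perp\theta$ and present $x(e)$. Return the label $y$ opposite to the prediction, and add $ye$ to $\theta$.

At the end $\|\theta\|_2=\sqrt n$. Call $v=\theta/\sqrt n$ the outcome. For every $v'\in\mathbb R^2$, the sum of $y\langle v',e\rangle$ over the game equals $\sqrt n\langle v',v\rangle$.

**First construction.** Let $m=\lfloor\min\{B^2,d/2\}\rfloor$, so that $m\ge\min\{B^2,d\}/4$. A phase plays one game in each of $m$ orthogonal coordinate planes, with $x(e)=e$. Its comparator is the concatenation of the $m$ outcomes, which has norm $\sqrt m\le B$.

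All margins lie in $[-1,1]$, so each game contributes exactly $\sqrt n$ to $M-L$. We can play $1+\lfloor P/(2\sqrt m)\rfloor$ phases within path length $P$. The number of games is
$$N_1\ge\tfrac14\max\bigl\{\min\{B^2,d\},\ P\min\{B,\sqrt d\}\bigr\}.$$

**Second construction.** Suppose $B\ge4\sqrt d$. Put $J=\lfloor\log_4(B/\sqrt d)\rfloor$, $R=4^J/3$ and $r_j=4^{J-j}$. In each of $\lfloor d/3\rfloor$ blocks of three coordinates, play $J$ games. Starting from $c_1=0\in\mathbb R^2$, game $j$ uses
$$x(e)=\frac{\bigl(e,\,-\langle e,c_j\rangle/R\bigr)}{2r_j}.$$
Its outcome $v_j$ determines $c_{j+1}=c_j+r_jv_j$. Since $\|c_j\|_2\le R$, the instances have norm at most $1$.

Let the fixed comparator $u$ equal $(c_{J+1},R)$ on each block. Then $\|3u\|_2\le\sqrt d\,4^J\le B$. In game $j$,
$$\langle u,x(e)\rangle=\tfrac12\langle v_j+\varepsilon_j,e\rangle,\qquad\text{where }\varepsilon_j=\sum_{i>j}4^{j-i}v_i\text{ and }\|\varepsilon_j\|_2\le\tfrac13.$$
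The margins again lie in $[-1,1]$, and each game contributes at least $\sqrt n/3$ to $M-L$. The number of games is $N_2=\lfloor d/3\rfloor J=\Omega(d\ln(1+B^2/d))$.

Use whichever construction has more games, and let $N$ be their number. If $B<4\sqrt d$, then $d\ln(1+B^2/d)\le16\min\{B^2,d\}$, so the first construction suffices. In all cases $N=\Omega(C^*)$.

We have $M=nN$ and $M-L\ge N\sqrt n/3=\sqrt{MN}/3$. Since $M\ge\max\{N,L\}$, part 2 follows.

For part 1, take $n=1$ and draw the labels by independent fair coin flips. Every algorithm makes $N/2$ mistakes in expectation. For every choice of labels, the comparators of the first construction have zero loss, and so does $3u$ in the second. ∎
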